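# The Optimal Noise Term for Stochastic Saddle-Point Problems With Two-Sided Polyak–Łojasiewicz Condition, on One Node and Over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider saddle-point problems whose objective is $L$-smooth and satisfies the two-sided Polyak–Łojasiewicz condition (PL-condition) with condition numbers $\kappa_x,\kappa_y$. Gradients are observed with unbiased noise of variance $\sigma^2$. Suppose that both condition numbers exceed an absolute constant and that the dimension is polynomially large. We prove that every randomized algorithm needs $\Omega(\kappa_x^2\kappa_y^2\sigma^2/(L\varepsilon))$ stochastic gradients to reach a small primal error $\varepsilon$. Smoothed gradient descent ascent with a consensus procedure attains this noise term over time-varying networks and divides it evenly among the nodes. For one node with mean-square smooth, reusable samples, the optimal leading term is $\kappa_x\kappa_y\sigma^2/(L\varepsilon)$. In both models, the bounds match up to absolute constants once $\varepsilon$ is small enough for these terms to dominate.

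## 1. Introduction

We study the saddle-point problem
$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\Big\{\phi(x,y)=\frac1n\sum_{i=1}^n\phi_i(x,y)\Big\},\tag{1}
$$
where node $i$ of a time-varying network can sample noisy gradients of $\phi_i$. The function $\phi$ need not be convex or concave. Instead, $\phi(\cdot,y)$ and $-\phi(x,\cdot)$ satisfy the PL-condition [2] with constants $\mu_x$ and $\mu_y$. Examples include robust least squares and imitation learning of linear-quadratic regulators [3]. We write $\kappa_x=L/\mu_x$, $\kappa_y=L/\mu_y$ and $\mu=\min\{\mu_x,\mu_y\}$.

Kuruzov, Alkousa, Stonyakin and Gasnikov [1] solved (1) by multi-step gradient descent ascent with consensus. Under an overparametrization assumption, their method converges to a neighborhood of the solution whose size depends on the noise. This raises the question of how many noisy gradients a prescribed accuracy really costs. We determine the leading term of this cost.

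### 1.1 Related works

**Upper bounds.** Stochastic alternating gradient descent ascent has noise term $O(\kappa_x^2\kappa_y^4\sigma^2/(L\varepsilon))$ [3]. An improvement by the factor $\kappa_y^2$, up to a logarithm, is reported in [4]. With exact gradients, $\widetilde O(\kappa_x\kappa_y)$ calls suffice [5]. The authors of [5] ask for lower bounds and for an extension of their finite-sum results to the online setting.

The iteration that we use is the smoothed method of [6]. Its analysis under a one-sided PL-condition is due to [7], and our potential function is a variant of the one in these works. For variance reduction we use the recursive estimator of [8, 9]. In PL-minimization, such estimators give the leading term $\widetilde O(\sigma^2/(\mu\varepsilon))$ [10].

**Lower bounds.** Linear dependence on the condition number is necessary in PL-minimization [11]. The closest result to ours is by Pan and Li [12], who treat deterministic methods with exact gradients under a one-sided PL-condition. Stochastic nonconvex–strongly-concave problems are studied in [13, 14, 15]. In particular, [15] hides the information needed for primal progress in a small dual gradient, as we do. These results do not concern the two-sided class, for which we know of no earlier matching stochastic lower bound.

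We use the chain functions of [16], and the Bernoulli masking and random rotations of [17]. The pursuit game in Section 4 is inspired by shift maps without fixed points in infinite dimension [18, 19]. For general smooth games, hardness of finding stationary points is proved in [20].

### 1.2 Our contributions

- The main result is Theorem 4.1. For $\kappa_x,\kappa_y$ above an absolute constant and in polynomially large dimension, every randomized algorithm needs $\Omega(\kappa_x^2\kappa_y^2\sigma^2/(L\varepsilon))$ calls to a bounded-variance oracle.
- Under the same restrictions, $\Omega(\kappa_x\kappa_y\sigma^2/(L\varepsilon))$ calls are needed when variance reduction is available. This exceeds $\sigma^2/(\mu\varepsilon)$ by the factor $\min\{\kappa_x,\kappa_y\}$. So the rate known for PL-minimization cannot be reached in PL-games.
- Theorems 3.2 and 3.3 attain these two terms without logarithmic factors. The first works over time-varying networks, has linear speedup in the noise term, and needs no overparametrization. The second is stated for one node.

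We do not claim that the lower-order terms or the number of communication rounds are optimal.

## 2. Fundamentals and assumptions

Norms are Euclidean and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 2.1 (Lipschitz smoothness).** The gradient $\nabla\phi$ is $L$-Lipschitz in $(x,y)$. Each $\nabla\phi_i$ is $L_l$-Lipschitz, where $L_l\ge L$.

**Assumption 2.2 (two-sided PL-condition).** For some $\mu_x,\mu_y\in(0,L]$ and all $(x,y)$, the extrema below are attained and
$$
\phi(x,y)-\min\phi(\cdot,y)\le\frac{\|\nabla_x\phi(x,y)\|^2}{2\mu_x},\qquad
\max\phi(x,\cdot)-\phi(x,y)\le\frac{\|\nabla_y\phi(x,y)\|^2}{2\mu_y}.
$$

Put $f(x)=\max\phi(x,\cdot)$, $f^*=\inf f$ and $\mathrm{Gap}(x,y)=f(x)-\min\phi(\cdot,y)$. Then $f(x)-f^*\le\mathrm{Gap}(x,y)$. The upper bounds are proved for the gap and the lower bounds for the primal error, so both hold for either criterion. The starting point satisfies $\mathrm{Gap}(x^0,y^0)\le\Delta$.

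We often use the following standard fact. If $h\ge0$ has an $L$-Lipschitz gradient on the whole space, then
$$
\|\nabla h\|^2\le 2Lh.\tag{2}
$$

### 2.1 Inexact gradient oracle

Write $w=(x,y)$.

**Definition 2.3.** A call to the *$(\delta,\sigma^2)$-oracle* of node $i$ returns $g_i(w,\xi)$ for a fresh independent sample $\xi$, where
$$
\|\mathbb Eg_i(w,\xi)-\nabla\phi_i(w)\|\le\delta,\qquad \mathbb E\|g_i(w,\xi)-\mathbb Eg_i(w,\xi)\|^2\le\sigma^2 .
$$

**Definition 2.4.** For $n=1$, a $(0,\sigma^2)$-oracle is *mean-square smooth* if
$$
\mathbb E\|g(w,\xi)-g(w',\xi)\|^2\le L^2\|w-w'\|^2 .
$$
In this model an algorithm may also reuse any earlier sample at a new point. Every evaluation counts as one call.

### 2.2 Consensus procedure

In round $k$, the matrix $\mathbf X$ whose rows are the vectors of the nodes is multiplied by a mixing matrix $\mathbf W^k$. We use the network model of [1].

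**Assumption 2.5.** Each $\mathbf W^k$ is doubly stochastic, and its off-diagonal entries are supported on the current edges. For some $\tau\in\mathbb N$ and $\lambda\in(0,1)$, every product $\mathbf W$ of $\tau$ consecutive matrices satisfies $\|\mathbf W\mathbf X-\overline{\mathbf X}\|\le(1-\lambda)\|\mathbf X-\overline{\mathbf X}\|$. Here every row of $\overline{\mathbf X}$ is the average row of $\mathbf X$.

## 3. Algorithm for distributed saddle-point problems

Let $0<\varepsilon\le\Delta$ and set
$$
\theta=\frac1{640\kappa_y},\quad \rho=\frac1{1920\kappa_x\kappa_y},\quad N_0=\Big\lceil\frac4\rho\Big\rceil,\quad
\varepsilon_t=\frac{12L\Delta}{2^t\mu},\quad B_t=1+\Big\lfloor\frac{8N_0\sigma^2}{nL\varepsilon_t}\Big\rfloor .
$$
Let $\bar t$ be the first index with $\varepsilon_{\bar t}\le\varepsilon/2$. Given a gradient estimate $g=(g_x,g_y)$ at $(x,y)$, the basic step is
$$
x^+=z-\frac{g_x}{2L},\qquad y^+=y+\frac{g_y}{20L},\qquad z^+=z+\theta(x-z).\tag{3}
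$$

**Algorithm 1 (smoothed gradient descent ascent with consensus).**

1. Every node starts from $(x_i,y_i,z_i)=(x^0,y^0,x^0)$.
2. In stage $t=1,\dots,\bar t$, repeat $N_0$ times:
   - every node averages $B_t$ oracle answers at $(x_i,y_i)$ and makes step (3);
   - the nodes apply $T_c$ consensus rounds to their triples.
3. Return the network average of $(x_i,y_i)$ at the start of a uniformly random iteration of the last stage.

The next lemma is proved in Appendix A.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold with $L=1$. There are functions $V,Q\ge0$ of $(x,y,z)$ such that, for step (3) with error $\zeta=\|g-\nabla\phi(x,y)\|$:*

- *(a) $V^+\le V-Q+2\zeta^2$;*
- *(b) $V\le Q/\rho$ and $\mathrm{Gap}(x,y)\le2Q/\rho$;*
- *(c) $\|x^+-x\|^2+\|y^+-y\|^2\le20(Q+\zeta^2)$;*
- *(d) $V(x,y,x)\le12\,\mathrm{Gap}(x,y)/\mu$.*

**Theorem 3.2.** *Let Assumptions 2.1, 2.2 and 2.5 hold, and let $\delta^2\le c\mu_x\mu_y\varepsilon/L$. Put*
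$$
G^2=\frac1n\sum_i\|\nabla\phi_i(x^0,y^0)\|^2,\quad
\Xi=2+\frac{L_l}{\mu}\cdot\frac{\Delta+(G^2+\sigma^2)/L}{\varepsilon},\quad
T_c=\tau\Big\lceil\frac C\lambda\log\Xi\Big\rceil .
$$
*Then the output of Algorithm 1 satisfies $\mathbb E\,\mathrm{Gap}\le\varepsilon$. The method makes $O\big(\kappa_x\kappa_y\log\frac{2L\Delta}{\mu\varepsilon}\big)$ iterations, and the number of oracle calls at each node is*
$$
O\Big(\kappa_x\kappa_y\log\frac{2L\Delta}{\mu\varepsilon}+\frac{\kappa_x^2\kappa_y^2\sigma^2}{nL\varepsilon}\Big).
$$

*Proof.* Divide all functions by $L$, so that $L=1$. Step (3) is linear and consensus preserves averages. Hence the averages follow (3) with the averaged gradient estimate. Let $\zeta_k$ be its error at iteration $k$. Suppose first that in every stage
$$
\sum_{k\in\text{stage }t}\mathbb E\zeta_k^2\le\varepsilon_t/4.\tag{4}
$$
By Lemma 3.1(d), initially $V\le\varepsilon_0$. If $\mathbb EV\le\varepsilon_{t-1}$ at the start of stage $t$, then (a) and (b) give $\mathbb EV\le e^{-4}\varepsilon_{t-1}+\varepsilon_t/2\le\varepsilon_t$ at its end. Summing (a) over the last stage gives $\sum_k\mathbb EQ_k\le\frac52\varepsilon_{\bar t}$. By (b), the expected gap of the output is at most $5\varepsilon_{\bar t}/(\rho N_0)\le\varepsilon$.

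It remains to prove (4). Let $r_k^2$ be the mean square distance of the triples from their average. The samples are independent, so
$$
\mathbb E\zeta_k^2\le2\delta^2+2L_l^2\,\mathbb Er_k^2+\sigma^2/(nB_t).
$$
The last term is at most $\varepsilon_t/(8N_0)$. The first is at most $\varepsilon_{\bar t}/(16N_0)$ for small $c$. So it suffices to show that $\mathbb Er_k^2\le\bar r^2:=\varepsilon_{\bar t}/(32N_0L_l^2)$.

We have $r_0=0$. Suppose the bound holds up to iteration $k$. By (a) and (c), the expected squared distance of the averaged pair from $(x^0,y^0)$ is at most $40k\varepsilon_0$. Since $k\le\bar tN_0$, the expected disagreement after the local step is at most
$$
C\big(L_l^2\bar r^2+G^2+L_l^2k\varepsilon_0+\delta^2+\sigma^2\big)\le\Xi^{C}\bar r^2 .
$$
Consensus multiplies it by at most $(1-\lambda)^{2T_c/\tau}$, which completes the induction. Each node makes $N_0\sum_tB_t$ calls, and this sum has the stated order. ∎

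For a mean-square smooth oracle we change only the estimator. In stage $t$ put $q=\lceil\sqrt{B_t}\rceil$. Every $q$-th iteration, starting with the first, uses a fresh batch of size $B_t$. Each other iteration adds to the previous estimate the mean of $g(w_k,\xi)-g(w_{k-1},\xi)$ over $480q$ fresh samples.

**Theorem 3.3.** *Let $n=1$, let Assumptions 2.1 and 2.2 hold, and let the oracle be mean-square smooth. The modified method reaches $\mathbb E\,\mathrm{Gap}\le\varepsilon$ with a number of calls of order*
$$
\kappa_x\kappa_y\log\frac{2L\Delta}{\mu\varepsilon}+\frac{(\kappa_x\kappa_y)^{3/2}\sigma}{\sqrt{L\varepsilon}}+\frac{\kappa_x\kappa_y\sigma^2}{L\varepsilon}.
$$

*Proof.* Let $L=1$ and suppose that $\mathbb EV\le2\varepsilon_t$ at the start of stage $t$. Let $E$ be the left side of (4), which is finite. Between two fresh batches the error is a martingale. Therefore Lemma 3.1(a),(c) give
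$$
E\le\frac{N_0\sigma^2}{B_t}+\frac{q}{480q}\sum_k\mathbb E\|w_{k+1}-w_k\|^2\le\frac{\varepsilon_t}8+\frac{2\varepsilon_t+3E}{24}.
$$
So $E\le\varepsilon_t/4$, and the previous proof applies stage by stage. Stage $t$ costs $O(B_t+N_0\sqrt{B_t})$ calls. ∎

## 4. Lower bounds: PL–PL case

**Theorem 4.1.** *Let $n=1$, $\kappa_x,\kappa_y\ge C$, $\Delta\ge C\varepsilon$ and $\sigma\ge0$. Let $d_x=d_y$ be at least a fixed polynomial in $\kappa_x$, $\kappa_y$ and $\sigma^2/(L\varepsilon)$. Consider any randomized algorithm that makes at most $N$ oracle calls and outputs $\hat x$.*

*(i) If*
$$
N\le c\Big(\kappa_x\kappa_y+\frac{\kappa_x^2\kappa_y^2\sigma^2}{L\varepsilon}\Big),
$$
*then there are a function satisfying Assumptions 2.1 and 2.2 with $\mathrm{Gap}(0,0)\le\Delta$, and a $(0,\sigma^2)$-oracle for it, such that $f(\hat x)-f^*\ge3\varepsilon$ with probability at least $4/5$.*

*(ii) If $N\le c\,\kappa_x\kappa_y\big(1+\sigma^2/(L\varepsilon)\big)$, the same conclusion holds in the mean-square smooth model.*

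The plan is to force about $\kappa_x\kappa_y$ consecutive discoveries, each of a slope of size $\sqrt{L\varepsilon/(\kappa_x\kappa_y)}$. There are two obstacles.

First, the PL-condition guarantees a much larger gradient at every point with gap $\varepsilon$. We supply this gradient through a pursuit game that leads nowhere: one player can always escape into a fresh coordinate, and the other can always follow. Second, an algorithm may solve the dual problem instead of the primal one. We therefore glue two mirrored copies of the construction.

### 4.1 A half-game

We use four scalar functions with Lipschitz derivatives.

- $S(t)=3t^2-2t^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right. Note that $S(t)\le\min\{2t_+,3t_+^2\}$.
- $\chi(t)=\frac12+\frac12S\big(\frac{t+3}7\big)\in[\frac12,1]$. Note that $\chi'\ge c$ on $[-2,3]$.
- $\varsigma(0)=0$ and $\varsigma'(t)=\min\{1,(2-t)_+\}$. Thus $\varsigma(t)=t$ for $t\le1$, and $\varsigma\le\frac32$.
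- $\omega(3)=0$, with $\omega'(t)=\min\{t,-1\}$ for $t\le2$ and $\omega'(t)=-(3-t)_+$ for $t\ge2$. Thus $0\le\omega\le4(\omega')^2$.

The chain function is
$$
\Psi_m(t_1,\dots,t_m)=\sum_{j=1}^mS(t_{j-1}-2)\chi(t_j),\qquad t_0=3 .
$$
It is nondecreasing in every variable, and it has the following property:
$$
\text{if }\Psi_m<m/2,\text{ there is a first index }j\text{ with }t_j<3,\text{ and }\partial_j\Psi_m\ge\chi'(t_j).\tag{5}
$$

Fix integers $T,K\ge96$ and $M\ge2$. The half-game has two players.

- The *attacker* owns $a\in\mathbb R^T$, $s\in\mathbb R$ and $u\in\mathbb R^M$.
- The *defender* owns $b_0\in\mathbb R$, $b_1,\dots,b_T\in\mathbb R^K$ and $v\in\mathbb R^M$.

Set $a_0=3$ and $v_0=2$. **The Euclidean coordinates of the game are these variables divided by $\sqrt T$.** We write $\nabla$ for gradients in the coordinates and $\partial$ for derivatives in the variables. Thus $T\|\nabla h\|^2=\|\partial(Th)\|^2$.

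**Progress.** The lags of the defender are
$$
\ell_0=S\big(2-b_0/\sqrt K\big),\qquad \ell_i=\Big(S(a_i-1)-\frac2K\Psi_K(\sqrt Kb_i)\Big)_+,\qquad H=\sum_{i=0}^T\ell_i^2 .
$$
Define
$$
P=2-\frac4T\Psi_T(a)-3S\Big(\frac{s-1}{\sqrt T}\Big),\qquad
e=\frac4T\sum_{i=1}^TS(a_{i-1}-2)\,S(2\ell_{i-1})\,(1-\chi(a_i)).
$$
In $P-e$, the $i$-th link loses its dependence on $a_i$ as long as $\ell_{i-1}\ge\frac12$.

**Pursuit.** Put $\varrho=1/(100\sqrt M)$ and $R=44\sqrt T$. Let $[t]=(t-\varrho)_+$, applied coordinatewise. Write $u^\pm=[\pm u]$ and $v^\pm=[\pm v]$. Define
$$
W_u=\|u^-\|^2+(\|u^+\|-R)_+^2,\qquad \tilde u=S(2-W_u/R^2)\,u,
$$
$$
z=[\tilde u-v],\qquad Z=36R^2\,\varsigma\Big(\frac{\|z\|^2}{36R^2}\Big).
$$
The next function gives the attacker a slope just beyond the coordinates that the defender has covered:
$$
t_j=\sum_{i=j}^M(v_i^+)^2,\qquad q_j=[4\varsigma(v_{j-1})-u_j],
$$
$$
\Theta=100-S(2-\|u^-\|^2)\sum_{j=1}^MS(2-t_j)q_j^2+S(4v_M-1)\chi(s).
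$$
Its last term takes over when the defender has reached the last coordinate. Finally, put
$$
\alpha=\frac1T\big(H+S(16H)\,\Theta+Z\big).
$$

**Penalties.** Set
$$
W^{\rm at}=\frac1T\Big(\sum_i(-1-a_i)_+^2+(-1-s)_+^2+W_u\Big),
$$
$$
W^{\rm df}=\frac1T\Big(\sum_{i\ge1,\,j}(-K^{-1/2}-b_{ij})_+^2+\|v^-\|^2+\omega\big(b_0/\sqrt K\big)\Big).
$$

Call a function *tame* if its values, its gradient and the Lipschitz constant of its gradient are bounded by absolute constants. The next two lemmas are proved in Appendices B and C.

**Lemma 4.2.** *The functions $P,e,\alpha$ are tame, and the penalties have $C$-Lipschitz gradients. Moreover, $0\le\Theta\le101$, $\|\partial\Theta\|\le C$, and $0\le e\le\min\{2-P,\,24\alpha\}$.*

**Lemma 4.3.** *Let $\Gamma\ge1$ and $\Lambda\ge C\Gamma$. Take numbers $0\le\gamma\le\gamma_P\le\Gamma$, $0\le\beta\le\Gamma$ and $0\le\nu\le1$. Put*
$$
G^{\rm at}=\nabla_{a,s,u}\big(\gamma_PP-\nu\gamma e-\beta\alpha+\Lambda W^{\rm at}\big),\qquad
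G^{\rm df}=\nabla_{b,v}\big(\nu\gamma e+\beta\alpha+\Lambda W^{\rm df}\big).
$$
*Then at every point:*

- *(a) $K\|G^{\rm df}\|^2\ge c\big(\beta^2\alpha+\omega(b_0/\sqrt K)/T\big)$;*
- *(b) if $P>0$ and $\nu\le\frac12$, then $T\|G^{\rm at}\|^2\ge c\gamma^2$;*
- *(c) if $P>0$ and $\alpha<1$, then $T\|G^{\rm at}\|^2\ge c\min\{\gamma,\beta\}^2$.*

### 4.2 The full game

Fix $T_x,T_y\ge96$ and take two half-games with separate variables.

- In half-game 1, $x$ attacks, $y$ defends, and $(T,K)=(T_x,T_y)$.
- In half-game 2, $y$ attacks, $x$ defends, and $(T,K)=(T_y,T_x)$.

Thus $P_1$ depends only on $x$, and $P_2$ only on $y$. Let $W_x=W_1^{\rm at}+W_2^{\rm df}$ and $W_y=W_2^{\rm at}+W_1^{\rm df}$. Put $\eta(t)=32/(1+32t)^2$ and
$$
D_1=e_1+\alpha_1\eta(\alpha_2),\qquad D_2=e_2+\alpha_2\eta(\alpha_1).
$$
Let $h(t)=\bar hS(7-4t)$, where the absolute constant $\bar h$ bounds $\sqrt{D_1}$ and $\sqrt{D_2}$. Thus $h=0$ on $[\frac74,\infty)$ and $h=\bar h$ on $(-\infty,\frac32]$. Define
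$$
F_1=\big(\sqrt{D_1}-h(P_2)\big)_+^2,\qquad F_2=\big(\sqrt{D_2}-h(P_1)\big)_+^2,\qquad A_i=(P_i-F_i)_+,
$$
$$
\phi_0=A_1^2-A_2^2,\qquad \phi=\phi_0+\Lambda W_x(x)-\Lambda W_y(y).\tag{6}
$$

**Lemma 4.4.** *For a suitable absolute constant $\Lambda$, the function (6) has a $C$-Lipschitz gradient and satisfies Assumption 2.2 with constants $c/T_x$ and $c/T_y$. Moreover, $f=(P_1)_+^2+\Lambda W_x$, $f^*=0$ and $\mathrm{Gap}(0,0)\le C$.*

*Proof.* **Smoothness.** The functions $D_i$ and $h(P_i)$ are tame and nonnegative. Put $\nu_1=(1-h(P_2)/\sqrt{D_1})_+$, with $\nu_1=0$ if $D_1=0$, and define $\nu_2$ symmetrically. Then $F_i=\nu_i^2D_i$ and
$$
\nabla F_1=\nu_1\nabla D_1-2\sqrt{F_1}\,h'(P_2)\nabla P_2 .
$$
By (2), $\sqrt{D_1}$ and $\sqrt{F_1}$ are $C$-Lipschitz. Where $D_1>0$, the vector $\nabla D_1/\sqrt{D_1}$ is bounded and has local Lipschitz constant $C/\sqrt{D_1}$. Multiplying it by $\sqrt{F_1}\le\sqrt{D_1}$ gives $\nu_1\nabla D_1$. This product tends to zero with $D_1$, so it is $C$-Lipschitz everywhere. Hence $F_1,F_2$ and $\phi_0$ are tame.

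By the chain rule,
$$
\nabla\phi_0=(\gamma_{P,1}\nabla P_1-2A_1\nu_1\nabla e_1-\beta_1\nabla\alpha_1)-(\gamma_{P,2}\nabla P_2-2A_2\nu_2\nabla e_2-\beta_2\nabla\alpha_2).
$$
Here $\gamma_{P,i}\ge2A_i$ because $h'\le0$, and
$$
\beta_1=2A_1\nu_1\eta(\alpha_2)+2A_2\nu_2\alpha_2|\eta'(\alpha_1)|,\qquad
\beta_2=2A_2\nu_2\eta(\alpha_1)+2A_1\nu_1\alpha_1|\eta'(\alpha_2)|.
$$
All these coefficients are bounded by an absolute constant $\Gamma$ that does not depend on $\Lambda$. Choose $\Lambda$ as in Lemma 4.3. Then $\nabla_x\phi$ consists of $G^{\rm at}$ for half-game 1 and $G^{\rm df}$ for half-game 2, with $\gamma=2A_i$. Since $\alpha_i\le C$, both $\eta(\alpha_i)$ and $|\eta'(\alpha_i)|$ are at least $c$.

**Best responses.** We always have $\phi_0\ge-(P_2)_+^2$. Take the point $x$ with $a=(3,\dots,3)$, $b_0=3\sqrt{T_x}$ and all other variables zero. There $W_x=0$ and $P_1\le0$, so $A_1=0$ and $F_2=0$. Therefore
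$$
\min\phi(\cdot,y)=-(P_2)_+^2-\Lambda W_y .
$$
The symmetric argument gives the formula for $f$. The claims about $f^*$ and the initial gap follow.

By symmetry it suffices to prove the PL-condition in $x$. Write $\mathcal G=T_x\|\nabla_x\phi\|^2$. Since $P_2\le2$,
$$
\phi-\min\phi(\cdot,y)=\mathcal E+\Lambda W_x,\qquad \mathcal E:=\phi_0+(P_2)_+^2\le A_1^2+4F_2 .
$$

**Step 1: $\mathcal G\ge cA_1^2$.** Let $A_1>0$, so that $F_1<P_1\le2$.

- If $\nu_1\le\frac12$, use Lemma 4.3(b).
- If $\nu_1>\frac12$ and $\alpha_1<1$, then $\beta_1\ge cA_1$. Use Lemma 4.3(c).
- If $\nu_1>\frac12$ and $\alpha_1\ge1$, then $\eta(\alpha_2)\le D_1=F_1/\nu_1^2<8$. Hence $\alpha_2>1/32$. Also $\beta_2\ge cA_1$. Use Lemma 4.3(a) for half-game 2.

**Step 2: $\mathcal G\ge cF_2$.** If $A_1\ge\frac34$, this follows from Step 1, since $F_2\le C$. If $P_1\le\frac32$, then $F_2=0$.

In the remaining case $P_1>\frac32$ and $A_1<\frac34$. Then $F_1>0$, which forces $P_2>\frac32$. Lemma 4.2 gives $P_i-e_i>1$, and $F_i\le D_i$. Therefore
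$$
A_1>1-\alpha_1\eta(\alpha_2),\qquad A_2>1-\alpha_2\eta(\alpha_1).
$$
Since $t\eta(t)\le\frac14$, the product of the two subtracted terms is at most $\frac1{16}$. The first exceeds $\frac14$, so $A_2>\frac34$ and $\beta_2\ge c\nu_2$. Lemma 4.3(a) and the bound $D_2\le56\alpha_2$ give $\mathcal G\ge c\nu_2^2D_2=cF_2$.

**Step 3: $\mathcal G\ge cW_x$.** Steps 1 and 2 show that $\mathcal E\le C\mathcal G$. The $\omega$-term of $W_x$ is covered by Lemma 4.3(a). The remaining part $W'$ depends on other variables and satisfies $\|\nabla W'\|^2=4W'$. Applying (2) to $\mathcal E(\cdot,y)\ge0$, we obtain
$$
2\Lambda\sqrt{W'}\le\|\nabla_x\phi\|+\|\nabla_x\phi_0\|\le\|\nabla_x\phi\|+C\sqrt{\mathcal E}\le C\sqrt{\mathcal G}.\qquad∎
$$

### 4.3 Two stochastic oracles

Put $\epsilon_0=10^{-3}(MT_xT_y)^{-1/2}$. For a set $I$ of coordinates, its *slab* is the set of points $w$ with $|w_l|<2\epsilon_0$ for all $l\notin I$. The point $w_I$ is obtained from $w$ by setting the coordinates outside $I$ to zero.

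Let $I(k)$ consist of $u_1,v_1,\dots,u_k,v_k$ in both half-games. For an integer $m\ge0$, write in each half-game $m=(i-1)\lfloor K/4\rfloor+j$ with $0\le j<\lfloor K/4\rfloor$. Let $I(m,k)$ consist of $I(k)$ together with
$$
a_1,\dots,a_i,\qquad b_0,\dots,b_{i-1},\qquad b_{i1},\dots,b_{ij}
$$
from each half-game. We call $b_{i,j+1}$ the *next* coordinate of that half-game. It belongs to $I(m+1,k)$.

Let $\mathbf c$ agree with $\nabla\phi(0)$ on the two coordinates $b_0$ and vanish elsewhere. Then $\|\mathbf c\|\le C/\sqrt{T_xT_y}$.

**Lemma 4.5.** *Let $k\le M-2$ and $m\le T_xT_y/160$. On both slabs below, $P_1,P_2\ge\frac74$, and hence $f\ge3$.*

- *(a) On the slab of $I(m,k)$, the function $\phi$ depends only on $I(m,k+1)$ and the two next coordinates.*
- *(b) On the slab of $I(k)$, the function $\phi(w)-\langle\mathbf c,w\rangle$ depends only on $I(k+1)$.*

*Proof.* On these slabs, the variables outside the given set have absolute value below $\min\{\varrho/5,K^{-1/2}\}$. Hence $u_l^\pm=v_l^\pm=z_l=0$ for $l>k$, and $q_l=0$ for $l>k+1$. All terms containing $s$ vanish. So do the penalties of the outside variables, except for the $\omega$-term in case (b).

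(a) We have $\ell_l=0$ for $l>i$, and the links of $\Psi_T$ and $e$ with index above $i+1$ vanish. Also $i+1\le2+5m/K\le T/16$. This gives $P\ge\frac74$ in both half-games. Hence $h(P_1)=h(P_2)=0$, and $\phi_0$ depends on $P$ and $e$ only through $P-e$.

If $S(a_i-2)>0$, then $\ell_i\ge1-2(j+1)/K\ge\frac12$. So $\chi(a_{i+1})$ cancels in $P-e$. Finally, $\ell_i$ depends only on $a_i,b_{i1},\dots,b_{i,j+1}$.

(b) Here $P\ge2-4/T$, $\ell_0=1$, and all other lags vanish. So $\chi(a_1)$ cancels in the same way. The variable $b_0$ enters only through $\omega$, which is affine on the slab. ∎

Let $\xi$ be a Bernoulli variable with mean $p$.

**First oracle.** Call a coordinate *active* at $w$ if $|w_l|>\epsilon_0$. In each half-game take the last active $a_i$. *Mark* the coordinate of $b_i$ that follows its last active coordinate, or $b_{i1}$ if none is active. If there is no such $a_i$ or no such coordinate, mark nothing.

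To compute $g^0(w)$, set the marked coordinates of $w$ to zero, evaluate $\nabla\phi$, and set the marked entries of the result to zero. Put
$$
g(w,\xi)=g^0(w)+\frac\xi p\big(\nabla\phi(w)-g^0(w)\big).\tag{7}
$$
This oracle is unbiased. The lag $\ell_i$ is $C/\sqrt K$-Lipschitz in $b_{ij}$, and $Te$, $T\alpha$ are $C$-Lipschitz in $\ell_i$. The penalty has zero derivative at $b_{ij}=0$. So each erased entry is at most $C/\sqrt{T_xT_y}$. Moving the point changes the gradient by at most $C\epsilon_0$. Hence the variance is at most $C/(pT_xT_y)$.

Under the assumptions of Lemma 4.5, if all coordinates outside $I(m,k)$ are inactive, then
$$
g(w,\xi)=g(w_{I'},\xi)\quad\text{and}\quad \operatorname{supp}g(w,\xi)\subseteq I',\qquad\text{where }I'=I(m+\xi,k+1).\tag{8}
$$
Indeed, $w$ and $w_{I'}$ have the same marks. For $\xi=1$, (8) follows from Lemma 4.5(a). For $\xi=0$, consider each half-game. If its next coordinate is marked, it is erased from both the argument and the answer. Otherwise $a_i$ is inactive, or $j\ge1$ and $b_{ij}$ is inactive. In either case $\ell_i$, and therefore $\phi$, does not depend on the next coordinate.

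**Second oracle.** Put
$$
g(w,\xi)=\nabla\phi(w)+(\xi/p-1)\,\mathbf c.\tag{9}
$$
It is unbiased, with variance at most $C/(pT_xT_y)$. If $\xi=0$ and all coordinates outside $I(k)$ are inactive, Lemma 4.5(b) gives (8) with $I'=I(k+1)$.

### 4.4 Proof of Theorem 4.1

We first treat the normalized problem, with accuracy $1$ and noise level $\bar\sigma$.

**Embedding.** Let $\bar d$ be the number of coordinates of $\phi$. There is $r_1$, polynomial in $T_x$ and $T_y$, such that $x_l\nabla_{x_l}\phi\ge0$ whenever $|x_l|\ge r_1$. For large negative $x_l$, the penalty dominates the bounded gradient of $\phi_0$. For large positive $x_l$, the function $\phi_0$ is constant in $x_l$ and the penalty is nondecreasing. Hence
$$
\langle\nabla_x\phi,x\rangle\ge-r_1\sqrt{\bar d}\,\|\nabla_x\phi\|,\tag{10}
$$
and the same holds for $-\phi$ in $y$.

Choose a polynomially large $r\ge\max\{2r_1\sqrt{\bar d},\,1+\bar\sigma\}$ that exceeds the norms of the best responses given in Lemma 4.4. Put $\Pi(X)=S\big(2-\|X\|^2/(4r^2)\big)X$. This map is the identity for $\|X\|\le2r$ and is bounded by $3r$. Its Jacobian is bounded by $C$ and is $C/r$-Lipschitz.

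For matrices $U,U'$ with $d$ rows and orthonormal columns, define
$$
\Phi(X,Y)=\phi\big(U^\top\Pi(X),U'^\top\Pi(Y)\big)+\Lambda'(\|X\|-r)_+^2-\Lambda'(\|Y\|-r)_+^2 .
$$
On the range of the substitution, $\|\nabla\phi\|\le Cr$. So $\nabla\Phi$ is $C$-Lipschitz for any absolute constant $\Lambda'$. The best responses lie in the ball of radius $r$. Therefore, with $(x,y)$ denoting the arguments of $\phi$,
$$
\Phi-\min\Phi(\cdot,Y)=\phi(x,y)-\min\phi(\cdot,y)+\Lambda'(\|X\|-r)_+^2 .
$$

We check the PL-condition in $X$.

- If $\|X\|\le2r$, the gradient is the sum of $U\nabla_x\phi$ and the radial penalty gradient. By (10), the cosine between these vectors is at least $-\frac12$ when both are nonzero. So the squared norm of the sum is at least half the sum of the squared norms.
- If $\|X\|>2r$ and $\Lambda'$ is large, the gradient norm is at least $\|X\|-r$. The suboptimality is at most $C(\|X\|-r)^2$.

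The same argument applies in $Y$. Thus $\Phi$ has PL-constants $c/T_x$ and $c/T_y$, and its initial gap is at most $C$. Its primal error at $X$ is at least $f(U^\top\Pi(X))$.

The oracles for $\Phi$ are given by the chain rule, with (7) or (9) in place of $\nabla\phi$. For
$$
p=\min\{1,\;C/(T_xT_y\bar\sigma^2)\}
$$
their variance is at most $\bar\sigma^2$. For (9), the noise depends on the point only through the Jacobian of $\Pi$. Its mean-square Lipschitz constant is therefore at most $C\bar\sigma/r\le C$.

**Hiding the coordinates.** Consider (7) with $N=\lfloor T_xT_y/(1600p)\rfloor$ and $M=N+2$. Let $m_k=\xi_1+\dots+\xi_k$. By Markov's inequality, $m_N\le T_xT_y/160$ with probability at least $0.9$. Fix such samples and the random bits of the algorithm, and put $I_k=I(m_k,k)$. Treat the output as query $N+1$. Draw $U,U'$ independently and uniformly.

In an auxiliary run, answer call $k$ after replacing all columns outside $I_k$ by zero. Query $k$ of this run depends only on the columns in $I_{k-1}$. Given those columns, every other column is uniform on the unit sphere of a subspace of dimension at least $d-\bar d$. Its inner product with the image of the query under $\Pi$ has second moment at most $9r^2/(d-\bar d)$.

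Suppose that
$$
d\ge\bar d+90r^2\bar d(N+1)/\epsilon_0^2 .
$$
By Chebyshev's inequality and a union bound, all these inner products are at most $\epsilon_0$ in absolute value with probability at least $0.9$. On this event, induction using (8) shows that the true run coincides with the auxiliary run. By Lemma 4.5, the output has primal error at least $3$.

This happens with total probability at least $0.8$. So the same is true for some fixed $U,U'$.

For (9), take $N=\lfloor1/(10p)\rfloor$. With probability at least $0.9$, the first $N$ samples are all zero, however they are reused. The same argument then applies with $I_k=I(k)$. If $\bar\sigma\le1$, we use instead the exact oracle, that is, (7) with $p=1$. It is also mean-square smooth.

We have obtained the bounds $cT_xT_y(1+T_xT_y\bar\sigma^2)$ and $cT_xT_y(1+\bar\sigma^2)$ in the two models.

**Scaling.** Let $C_1$ bound both smoothness constants above. Use the function $\varepsilon\Phi(X/r_0,Y/r_0)$ with $r_0^2=C_1\varepsilon/L$, and take
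$$
T_x=\lfloor c\kappa_x\rfloor,\qquad T_y=\lfloor c\kappa_y\rfloor,\qquad \bar\sigma^2=\frac{C_1\sigma^2}{L\varepsilon}.
$$
This function satisfies Assumptions 2.1 and 2.2. Its initial gap is at most $C\varepsilon\le\Delta$, and the variance of its oracle is at most $\sigma^2$. Substitution gives (i) and (ii). ∎

**Remark 1.** Give the hard function to all $n$ nodes. One machine can simulate the network, so Theorem 4.1(i) bounds the total number of calls. Thus the noise term of Theorem 3.2 is optimal on every network. Identical local functions satisfy the overparametrization conditions of [1], so these conditions do not reduce it.

**Remark 2.** Theorem 4.1 also gives a stochastic lower bound under the one-sided PL-condition. Let $\kappa_y\ge C$ and $\epsilon^2\le cL\Delta$. Apply part (i) with $\varepsilon=\Delta/C$ and $\mu_x=\epsilon^2/\varepsilon$. By [21, Lemma A.5], $\nabla f(x)=\nabla_x\phi(x,y)$ for every maximizer $y$. Hence $\|\nabla f\|^2\ge2\mu_x(f-f^*)$. It follows that, in polynomially large dimension, reaching $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ requires
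$$
\Omega\big(\kappa_yL\Delta\,\epsilon^{-2}+\kappa_y^2L\Delta\sigma^2\epsilon^{-4}\big)
$$
calls. The order $\kappa_y^2\epsilon^{-4}$ is that of the stochastic smoothed method in [7].

## 5. Conclusion

For two-sided PL saddle-point problems in high dimension, with condition numbers above an absolute constant, the optimal noise term is $\kappa_x^2\kappa_y^2\sigma^2/(L\varepsilon)$. A time-varying network can divide it evenly among its nodes. On one node, mean-square smoothness with reusable samples reduces the leading term by a factor of exactly the order $\kappa_x\kappa_y$. We have not determined the sharp lower-order terms, or the complexity when the two players have different noise levels.

## Appendix A. Proof of Lemma 3.1

The notation of this appendix is independent of Section 4. The function $\phi(\cdot,y)+\|\cdot-z\|^2$ is $1$-strongly convex. Let $\psi(y,z)$ be its minimum and $x^\circ$ its minimizer. Then $x^\circ$ is the fixed point of the $\frac12$-contraction $x\mapsto z-\frac12\nabla_x\phi(x,y)$. Hence changing $(y,z)$ by $(h_y,h_z)$ moves $x^\circ$ by at most $\|h_y\|+2\|h_z\|$.

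Put
$$
u=x^\circ-z,\qquad v=\nabla_y\phi(x^\circ,y),\qquad e=\|x-x^\circ\| .
$$
Then $\nabla_y\psi=v$ and $\nabla_z\psi=-2u=\nabla_x\phi(x^\circ,y)$. So $\nabla\psi$ is $3$-Lipschitz.

Let $\bar f(z)=\min_x\{f(x)+\|x-z\|^2\}$. The minimized function is a supremum of $1$-strongly convex functions, so it has a minimizer $z+u^*$. Strong convexity and the two PL-conditions give
$$
\tfrac12\|u-u^*\|^2\le\bar f-\psi\le f(x^\circ)-\phi(x^\circ,y)\le\frac{\|v\|^2}{2\mu_y},\qquad
\psi-f^*\le\frac{3\|u\|^2}{\mu_x}.\tag{11}
$$
Define
$$
V=2\bar f(z)-\psi(y,z)-f^*+e^2,\qquad Q=\frac{\|v\|^2}{80}+\theta\|u\|^2+\frac{e^2}4 .
$$
Since $\bar f\ge\psi$ and $\bar f\ge f^*$, we have $V\ge0$.

**(b)** By (11), $V\le\|v\|^2/\mu_y+3\|u\|^2/\mu_x+e^2\le Q/\rho$. Also
$$
\mathrm{Gap}(x,y)\le\frac{(2\|u\|+e)^2}{2\mu_x}+\frac{(\|v\|+e)^2}{2\mu_y}\le\frac{2Q}\rho .
$$

**(d)** If $z=x$, then $e=\|u\|\le\|\nabla_x\phi(x,y)\|$ and $\|v\|\le\|\nabla_y\phi(x,y)\|+e$. By (2), $\|\nabla\phi\|^2\le2\,\mathrm{Gap}$. So $e^2\le2\,\mathrm{Gap}$ and $\|v\|^2\le4\,\mathrm{Gap}$. Substitute these into the first bound of (b).

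**(a)** Let $h_y=y^+-y$ and $h_z=z^+-z$. Using $z+u^*$ as a trial point gives $\bar f(z^+)\le\bar f(z)-2\langle u^*,h_z\rangle+\|h_z\|^2$. Hence $2\bar f-\psi$ increases by at most
$$
-\langle v,h_y\rangle-2\langle u,h_z\rangle+4\langle u-u^*,h_z\rangle+\tfrac32\|h_y\|^2+\tfrac72\|h_z\|^2 .
$$
We have $\|20h_y-v\|\le e+\zeta$ and $\|h_z/\theta-u\|=e$. Together with (11), these give
$$
\begin{aligned}
-\langle v,h_y\rangle&\le-\tfrac1{40}\|v\|^2-10\|h_y\|^2+\tfrac1{20}(e^2+\zeta^2),\\
-2\langle u,h_z\rangle&=-\theta\|u\|^2-\tfrac1\theta\|h_z\|^2+\theta e^2,\\
4\langle u-u^*,h_z\rangle&\le\tfrac1{2\theta}\|h_z\|^2+\tfrac1{80}\|v\|^2 .
\end{aligned}
$$
The contraction property gives $\|x^+-x^\circ\|\le(e+\zeta)/2$. Therefore
$$
(e^+)^2\le\tfrac12e^2+\tfrac32\zeta^2+6\|h_y\|^2+24\|h_z\|^2 .
$$
Add these estimates. Since $\theta\le1/640$, the coefficients of $\|h_y\|^2$ and $\|h_z\|^2$ are negative, and (a) follows.

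**(c)** Use $\|x^+-x\|\le(3e+\zeta)/2$ and $\|h_y\|\le(\|v\|+e+\zeta)/20$. ∎

## Appendix B. Proof of Lemma 4.2

All derivatives here are taken in the variables $a,s,u,b,v$. By (2), if $0\le h\le CT$ and $\partial h$ is $C$-Lipschitz, then $h/T$ is tame in the coordinates of the game. We check this for each building block. All blocks have locally Lipschitz gradients, so it suffices to bound second directional derivatives almost everywhere.

**Chains.** The Hessian of $\Psi_m$ is tridiagonal with bounded entries. Hence $\frac2K\Psi_K(\sqrt Kb_i)$ has bounded values and second derivatives, and by (2) a bounded gradient. The same then holds for $\ell_i^2$ and $S(2\ell_i)$.

In each of the sums $H$ and $Te$, every variable occurs in at most two terms. So $\partial H$ and $\partial(Te)$ are $C$-Lipschitz. Where $S(16H)$ is not constant, $H\le1/16$ and $\|\partial H\|\le C$. Thus $S(16H)$ has bounded first and second derivatives. The second derivative of $TS((s-1)/\sqrt T)$ is also bounded.

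**The function $\Theta$.** Only the region $\|u^-\|^2\le2$ and the indices in the final segment $J'=\{j\ge1:t_j\le2\}$ contribute to the sum. We have $q_j\le4\varsigma(v_{j-1})_++u_j^-$, and so
$$
\|q_{J'}\|\le4\sqrt{(3/2)^2+(\sqrt2+0.01)^2}+\sqrt2\le10 .\tag{12}
$$
This proves $0\le\Theta\le101$.

Let dots denote derivatives along a unit direction. Each weight $S(2-t_j)$ has first and second derivatives bounded by $C$, because $\|\partial t_j\|^2=4t_j\le8$ on $J'$. Also $\|\dot q\|\le5$. The first two derivatives of the sum are therefore bounded by
$$
C\sum_{j\in J'}\big(q_j^2+q_j|\dot q_j|+\dot q_j^2+q_j\dot v_{j-1}^2\big)\le C .
$$
The cutoff $S(2-\|u^-\|^2)$ and the last term of $\Theta$ also have bounded first and second derivatives.

**The function $Z$ and the penalties.** Every penalty term other than $\omega$ is a squared distance to a convex set. Its gradient is therefore $2$-Lipschitz. Also $|\omega''|\le1$. Since $u^+\perp u^-$, we have $\|\partial W_u\|^2=4W_u$.

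On the set $W_u\le2R^2$ we have $\|u\|\le4R$. Hence $\|\tilde u\|\le4R$ everywhere, and the Jacobian of $\tilde u$ is bounded and $C/R$-Lipschitz. The function $Z\le54R^2$ is constant where $\|z\|^2\ge72R^2$. Elsewhere, $\|z\|^2$ has gradient at most $CR$ and second derivatives at most $C$. So $\partial Z$ is $C$-Lipschitz.

Finally, $1-\chi\le\chi$ gives $e\le2-P$. The bounds $1-\chi\le\frac12$ and $S(2\ell)\le12\ell^2$ give $e\le24H/T\le24\alpha$. ∎

## Appendix C. Proof of Lemma 4.3

In each part, let $g$ be the $\partial$-gradient of $T$ times the expression in the lemma. Then $\|g\|^2$ equals $T\|G^{\rm df}\|^2$ or $T\|G^{\rm at}\|^2$, respectively.

**Part (a).** The functions $e$, $\alpha$ and $W^{\rm df}$ are nonincreasing in each $b$-variable. So their derivatives cannot cancel.

For $b_0$ this gives $Kg_{b_0}^2\ge\Lambda^2\omega'(b_0/\sqrt K)^2$. The right side is at least $\omega(b_0/\sqrt K)/4$. It is also at least $\beta^2\ell_0^2$, because $|\omega'|\ge1$ when $\ell_0>0$.

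Let $i\ge1$ and $\ell_i>0$. Then $\Psi_K(\sqrt Kb_i)<K/2$, and we take the index $j$ from (5). If $\sqrt Kb_{ij}<-2$, the penalty gives $|g_{b_{ij}}|\ge2\Lambda/\sqrt K$. Otherwise the term $\beta\ell_i^2$ gives $|g_{b_{ij}}|\ge c\beta\ell_i/\sqrt K$. Summing over $i$, we obtain
$$
K\|g_b\|^2\ge c\big(\beta^2H+\omega(b_0/\sqrt K)\big).
$$

Next,
$$
-g_v=2\beta\,\varsigma'\Big(\frac{\|z\|^2}{36R^2}\Big)z+2\Lambda v^--\beta S(16H)\,\partial_v\Theta .
$$
The first two vectors are nonnegative. If $\|z\|\le6R$, the first has norm $2\beta\sqrt Z$. Otherwise $\|v^-\|\ge\|z\|-\|\tilde u\|\ge2R$, so the second has norm at least $\beta\sqrt Z/2$. Since $S(16H)\le\min\{1,32H\}$, we get
$$
\beta^2Z\le C\|g_v\|^2+C\beta^2H .
$$
Together with $T\alpha\le CH+Z$, these bounds prove (a).

**Parts (b) and (c).** Since $P>0$, we have $\Psi_T(a)<T/2$. Let $i$ be the first index with $a_i<3$. The only contribution to $g_{a_i}$ that can be positive comes from the factor $1-\chi(a_i)$ in $e$. Therefore
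$$
-g_{a_i}\ge4\gamma\chi'(a_i)\big(1-\nu S(2\ell_{i-1})\big)+2\Lambda(-1-a_i)_+ .
$$
This is at least $c\gamma$ unless $\nu S(2\ell_{i-1})>\frac12$. Part (b) follows.

For (c), we may now assume that $\ell_{i-1}>\frac14$, so that $S(16H)=1$. The condition $\alpha<1$ gives $Z=\|z\|^2<T$. There are four cases.

*Case 1: $v_M\ge\frac12$.* All contributions to $g_s$ are nonpositive. If $s<-2$, the penalty gives $|g_s|\ge2\Lambda$. If $-2\le s\le3$, the last term of $\Theta$ gives $|g_s|\ge c\beta$. If $s>3$, put $t=(s-1)/\sqrt T$. The condition $P>0$ gives $S(t)<\frac23$, so $t<\frac23$ and $S'(t)\ge2t$. Hence $|g_s|\ge3\gamma\sqrt T\,S'(t)\ge12\gamma$.

*Case 2: $W_u>R^2$.* Here $\|\partial W_u\|\ge2R$, while $\|\partial_u(Z+\Theta)\|\le CR$. So $\|g_u\|\ge\Lambda$.

*Case 3: $W_u\le R^2$ and $\|u^-\|>1$.* Here $\tilde u=u$ to first order, so $\partial_uZ=2z\ge0$. Taking the inner product of $-g_u$ with $u^-/\|u^-\|$ gives $\|g_u\|\ge2\Lambda-C\beta\ge\Lambda$.

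*Case 4: $v_M<\frac12$, $W_u\le R^2$ and $\|u^-\|\le1$.* Now
$$
-g_u=2\beta\pi+2\Lambda u^--\iota\,u^+,\qquad \pi_j=z_j+S(2-t_j)q_j\ge0,
$$
where $\iota\ge0$, and $\iota=0$ if $\|u^+\|\le R$. By (12), $\|\pi\|\le\sqrt T+10\le R/4$.

The set $J=\{j\ge1:t_j\le1\}$ is a nonempty final segment $\{j_0,\dots,M\}$. We have $t_{j_0-1}>1$, where for $j_0=1$ we use $v_0=2$. Since $v_M<\frac12$,
$$
\sum_{j\in J}\min\{v_{j-1}^+,1\}^2\ge\tfrac34,\qquad \|v_J^+\|\le1 .
$$
For $j\in J$, the definitions give
$$
\pi_j=z_j+q_j\ge4\min\{v_{j-1}^+,1\}-v_j^+-3\varrho,\qquad u_j^+\le\pi_j+v_j^++\varrho .
$$
Consequently,
$$
\|\pi_J\|\ge2\sqrt3-1.03\ge2,\qquad \|u_J^+\|\le\|\pi_J\|+1.01\le2\|\pi_J\| .
$$

Let $\hat\pi=\pi_J/\|\pi_J\|$. If $\|u^+\|>R$, let $\pi^\perp$ be the component of $\hat\pi$ orthogonal to $u^+$. Otherwise let $\pi^\perp=\hat\pi$. In both cases $\|\pi^\perp\|\le1$, $\iota\langle\pi^\perp,u^+\rangle=0$ and $\langle\pi^\perp,u^-\rangle\ge0$. Moreover,
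$$
\langle\pi^\perp,\pi\rangle\ge\|\pi_J\|-\frac{\|u_J^+\|\,\|\pi\|}{R}\ge\frac{\|\pi_J\|}2\ge1 .
$$
Thus $\|g_u\|\ge2\beta$, which completes the proof of (c). ∎
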